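# Iterated semiparametric von Mises kernel estimator: the critical number of bias corrections

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine how many times the multiplicative bias correction can be applied to a von Mises kernel estimator of a circular density. Suppose that the density $f$ is continuous and positive, that the start is uniform or a regular parametric fit, and that the smoothing parameter $\nu$ is fixed ($a=0$) or tends to infinity like $n^{a+o(1)}$ with $0\le a<1$. The critical number of corrections is then $e^{(\gamma+o(1))n}$, where $\gamma=2\pi(1-a)\min f$. Below it, provided that $\nu$ or the number of corrections tends to infinity, the logarithm of the estimator is consistent in $L^1$, and the estimator truncated above $\max f$ is consistent in integrated squared error (ISE). Above it, the estimator tends to infinity outside a set of vanishing length, and renormalization does not restore consistency. We also show that the highest degree of an exact trigonometric quadrature with nonnegative weights on the sample is asymptotic to $2\pi(\min f)\,n/\log n$.

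**Keywords:** Circular data, Largest spacing, Multiplicative bias correction, Positive quadrature, Sharp threshold, von Mises kernel

**MSC:** 62G07, 62G20, 62H11, 65D32

## 1 Introduction

The density of circular data is commonly estimated by the kernel method (Hall et al., 1987), most often with the von Mises kernel (Taylor, 2008). The multiplicative bias correction (MBC) improves an initial estimator $g$ by multiplying it by a kernel estimate of $f/g$. Taking for $g$ a kernel estimator gives the JLN estimator (Jones et al., 1995), and taking a parametric fit gives the HG estimator (Hjort and Glad, 1995). Correcting the HG estimator gives the JSH estimator (Jones et al., 1999).

Recently, Ziane et al. (2025) compared these three estimators and the classical one on the circle. There the classical estimator is itself the correction of the uniform density. All four are therefore the first or second terms of a single recursion, and it is natural to ask how long this recursion can be continued.

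Repeating the correction is not a new idea. Di Marzio and Taylor (2004) studied a related boosting scheme and linked it to the JLN estimator. The statistical analyses that we know concern a fixed number of steps. The recursion followed by the weights of the observations is also used in imaging (Daube-Witherspoon and Muehllehner, 1986; Pipe and Menon, 1999), and De Pierro (1987) studied its convergence for a fixed matrix.

Our first objective is to find the number of corrections at which consistency is lost. For a continuous positive density, a regular start, and $\nu$ fixed ($a=0$) or growing like $n^{a+o(1)}$ with $a<1$ (Assumptions A1–A3), this number is

$$e^{(\gamma+o(1))n},\qquad \gamma=2\pi(1-a)\min f. \tag{1}$$

Consistency refers here to the integrated absolute error of the logarithm, or to the ISE after truncation. The threshold does not depend on the start or on any further smoothness of $f$.

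Formula (1) can be understood as follows. After $m$ corrections, the weights of the observations almost integrate trigonometric polynomials of degree $N$, where $N\log(N/\nu)\approx\log m$. Positive weights can do so only until $2\pi/N$ falls to the largest gap in the sample, which is about $\log n/(n\min f)$ (Deheuvels, 1984). The two logarithms cancel and leave (1).

Our second objective, needed for the first, is to prove that no other feature of the sample obstructs positive quadrature at a degree smaller by a constant factor. A sufficiently large multiple of $N\log N$ random nodes is known to suffice (Migliorati and Nobile, 2022; Neumayer et al., 2026). We obtain the exact constant on the circle.

Section 2 reviews the estimators. Section 3 develops the properties of the iterated estimator. Section 4 studies trigonometric polynomials on a circular sample. Section 5 proves the threshold, Section 6 illustrates it, and Section 7 concludes.

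## 2 MBC von Mises kernel estimators (A brief review)

Let $\Theta_1,\dots,\Theta_n$ be angles and let $k_\nu(\theta)=e^{\nu\cos\theta}/\{2\pi I_0(\nu)\}$, where $I_j$ is the modified Bessel function. For a positive start $g$, define

$$\tilde f_0=g,\qquad \tilde f_{m+1}(\theta)=\tilde f_m(\theta)\,\frac1n\sum_{i=1}^n\frac{k_\nu(\theta-\Theta_i)}{\tilde f_m(\Theta_i)}. \tag{2}$$

When $g$ is uniform, $\tilde f_1$ is the classical estimator and $\tilde f_2$ is the JLN estimator. When $g$ is a fitted von Mises density, $\tilde f_1$ is the HG estimator and $\tilde f_2$ is the JSH estimator. Multiplying $\tilde f_m$ by a constant does not change $\tilde f_{m+1}$, so renormalizing at every step simply produces

$$\tilde f_m^{R}=\tilde f_m\Big/\int_0^{2\pi}\tilde f_m\,d\theta .$$

We write $d\sigma=d\theta/2\pi$. Norms, convolutions, Fourier coefficients $\hat h(j)$ and integrals with no measure indicated refer to $\sigma$. Further notation is as follows:

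- $P_n$ is the empirical measure, $|\mu|$ is the mass of a measure $\mu$, and $h_-=\max(-h,0)$.
- $F=2\pi f$ and $F_*=\min F\le1$, so that $\gamma=(1-a)F_*$.
- $\mathcal T_N$ is the space of real trigonometric polynomials of degree at most $N$.
- $\langle h\rangle_N=\sum_{|j|>N}|\hat h(j)|$ and $N_b=\lfloor bn/\log n\rfloor$.

The kernel $K=2\pi k_\nu$ has Fourier coefficients $\lambda_j=I_{|j|}(\nu)/I_0(\nu)$. We have

$$e^{-\nu}\frac{(\nu/2)^j}{j!}\le\lambda_j\le\frac{(\nu/2)^j}{j!}\quad(j\ge0),\qquad K(0)\le\min\{e^\nu,\,6\sqrt{1+\nu}\}. \tag{3}$$

These bounds follow from the power series of $I_j$, except the last, which follows by restricting the integral defining $I_0$ to $|\theta|\le(1+\nu)^{-1/2}$.

## 3 The iterated estimator and its properties

Set

$$\phi_m=\log(2\pi\tilde f_m),\qquad \mu_m=e^{-\phi_m}P_n,\qquad U_m(\theta)=\int K(\theta-x)\,d\mu_m(x).$$

Then (2) reads $\phi_{m+1}=\phi_m+\log U_m$, and $\mu_{m+1}=\mu_m/U_m$. We measure the distance from $\mu_m$ to $\sigma$ by

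$$E_m=\sum_j\lambda_j|\hat\mu_m(j)-\hat\sigma(j)|^2=\int U_m\,d\mu_m-2|\mu_m|+1,$$

and we put $S_m=\sum_{l=1}^{m-1}E_l$.

### 3.1 Finite sample properties

The decrease of $E_m$ in the next lemma is the known descent property of the imaging algorithm (De Pierro, 1987).

**Lemma 3.1.** *The sequence $E_m$ is nonincreasing. For $m\ge1$, we have $E_m\le1$, $e^{-\nu}\le|\mu_m|\le1$ and*

$$\int\phi_{m+1}\le\int\phi_m-E_m. \tag{4}$$

**Proof.** Let $m\ge0$. The inequality $2uv\le u^2+v^2$ and the symmetry of $K$ give

$$\int U_{m+1}\,d\mu_{m+1}=\iint\frac{K(x-y)}{U_m(x)U_m(y)}\,d\mu_m(x)\,d\mu_m(y)\le\int\frac{d\mu_m}{U_m}=|\mu_{m+1}|.$$

Hence $0\le E_{m+1}\le1-|\mu_{m+1}|$. Moreover,

$$E_m-(1-|\mu_{m+1}|)=\int(U_m-2+U_m^{-1})\,d\mu_m\ge0.$$

Since $U_m\le e^\nu|\mu_m|$, we also have $|\mu_{m+1}|\ge e^{-\nu}$. Finally, for $m\ge1$,

$$\int\log U_m\le\int(U_m-1)=|\mu_m|-1\le-E_m.\qquad\square$$

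### 3.2 Asymptotic properties

The following assumptions are in force from now on.

**A1.** The $\Theta_i$ are independent, with a density $f$ that is continuous and strictly positive on the circle.

**A2.** Either $\nu>0$ is fixed, and we put $a=0$, or $\nu=\nu(n)\to\infty$ is deterministic and $\log\nu/\log n\to a\in[0,1)$.

**A3.** The start $g$, which may depend on the data, is positive and continuously differentiable, and $\|\log g\|_\infty+\|(\log g)'\|_\infty=O_P(1)$.

Assumption A3 holds for the uniform start. It also holds for the maximum likelihood von Mises start, whose concentration has a finite limit.

To prove Theorem 5.2, we may replace $g$ by the uniform density on an event of arbitrarily small probability. We therefore assume in the lemmas that the bound in A3 is a deterministic constant. Positive constants $c,C$ may change from line to line, but never depend on $n$, $m$ or the sample. "With high probability" means with probability tending to one.

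Since $\int\log U_0\le|\mu_0|\le C$, inequality (4) gives

$$\int\phi_m\le C-S_m\qquad(m\ge1). \tag{5}$$

For fixed $b>0$ and $N=N_b$, we have $\nu=o(N)$ and $N\log(N/\nu)=(1-a)bn+o(n)$. The sequence $(\nu/2)^j/j!$ is unimodal, so (3) and Stirling's formula give

$$\sum_{|j|>N}\lambda_j\le e^{-(1-a)bn+o(n)},\qquad \min_{|j|\le N}\lambda_j\ge e^{-(1-a)bn+o(n)}. \tag{6}$$

**Lemma 3.2.** *Fix $b>0$ and let $N=N_b$. Let $S_m^*\le S_m$ be the sum of those terms of $S_m$ that exceed $e^{-N}/4$. There are deterministic sequences $\eta=o(1)$ and $\omega\le e^{-(1-a)bn/2+o(n)}$ such that, for large $n$ and all $m\ge1$,*

$$\langle\phi_m\rangle_N\le\eta\,(1+S_m^*)+\omega\sqrt{mS_m}. \tag{7}$$

**Proof.** Put $V_l=U_l-1$ and $R_l=\log U_l-V_l$, so that

$$\phi_m=\phi_1+\sum_{l=1}^{m-1}(V_l+R_l). \tag{8}$$

Since $\hat V_l(j)=\lambda_j\{\hat\mu_l(j)-\hat\sigma(j)\}$, the Cauchy–Schwarz inequality gives

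$$\langle V_l\rangle_N^2\le E_l\sum_{|j|>N}\lambda_j,\qquad |V_l(x+\mathrm iy)|^2\le E_l\sum_j\lambda_je^{-2jy}=E_l\,\frac{e^{\nu\cosh2y}}{I_0(\nu)}. \tag{9}$$

If a periodic function $h$ is analytic and bounded by $Y$ on $|\operatorname{Im}z|\le y$, then $\langle h\rangle_N\le2Ye^{-Ny}/y$. We apply this fact on two strips.

First take $y_0=1/(2+2\nu)$. On this strip, $|\arg K|\le\nu\sinh y_0\le1$ and $e^{-3\nu}\le|K|\le e^{2\nu}$. By the bounds on $|\mu_l|$, the function $\log U_l$ is analytic there and bounded by $C(1+\nu)$, for every $l\ge0$.

Separating the cases $|V_l|\le1/2$ and $|V_l|>1/2$, we get $|R_l|\le C(1+\nu)|V_l|^2$. Since $\nu(\cosh2y_0-1)\le1$, formulas (3) and (9) yield

$$|R_l(z)|\le C(1+\nu)^2E_l\qquad(|\operatorname{Im}z|\le y_0). \tag{10}$$

Also $\langle\phi_0\rangle_N\le\sqrt{2/N}\,\|\phi_0'\|_2$. Thus $\langle\phi_1\rangle_N\le\eta$ and $\langle R_l\rangle_N\le\eta E_l$, where

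$$\eta=C(1+\nu)^3e^{-Ny_0}+CN^{-1/2}.$$

This tends to zero because $a<1$.

Next suppose that $E_l\le e^{-N}/4$, and take $y_1=\frac12\log(N/\nu)$, which exceeds one for large $n$. On this strip, (9) gives $|V_l|^2\le e^NE_l\le1/4$. Hence $R_l$ is analytic there with $|R_l|\le e^NE_l$, and

$$\langle R_l\rangle_N\le2e^N(\nu/N)^{N/2}\sqrt{E_l}.$$

Set $\omega=(\sum_{|j|>N}\lambda_j)^{1/2}+2e^N(\nu/N)^{N/2}$. Summing in (8) and using $\sum_{l=1}^{m-1}\sqrt{E_l}\le\sqrt{mS_m}$, we obtain (7). □

## 4 Trigonometric polynomials on a circular sample

We use three classical facts (Zygmund, 2002).

- Bernstein's inequality states that $\|p'\|_r\le N\|p\|_r$ for $p\in\mathcal T_N$ and $r=1,\infty$.
- The Fejér kernel $q_D\in\mathcal T_D$ is nonnegative, has integral one, and has mass at most $\pi/(D\ell)$ outside $[-\ell,\ell]$.
- The de la Vallée Poussin kernel $W_M\in\mathcal T_{2M-1}$ is even, reproduces $\mathcal T_M$ by convolution, and satisfies $\|W_M\|_1\le3$.

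We also use the Remez-type inequality contained in the Turán–Nazarov lemma (Nazarov, 1994). There is an absolute constant $C_0$ such that

$$\sigma\{|p|\le t\|p\|_\infty\}\le C_0\,t^{1/(2N)}\qquad(0\ne p\in\mathcal T_N,\ 0<t\le1). \tag{11}$$

### 4.1 The degree is below the critical value

We begin with an inequality in the spirit of Logvinenko and Sereda (1974).

**Lemma 4.1.** *For each $\beta\in(0,1)$, there is $c_0>0$, depending only on $\beta$, with the following property. If a measurable set $G$ is invariant under rotation by $2\pi/M$ and $\sigma(G)\ge\beta$, then*

$$c_0\|Q\|_1\le\int Q+\frac2\beta\int_GQ_-\qquad\text{for all }Q\in\mathcal T_{M-1}.$$

**Proof.** Write $1_G(\theta)=1_{G_0}(M\theta)$, so that $\sigma(G_0)\ge\beta$. By (11), $\int_{G_0}v^2\ge c_1\|v\|_\infty^2$ for all $v\in\mathcal T_2$, where $c_1>0$ depends only on $\beta$. Hence there is $v_0\in\mathcal T_2$ such that $\int_{G_0}v_0v=\int v$ for all $v\in\mathcal T_2$. Taking $v=v_0$ shows that $\|v_0\|_\infty\le1/c_1$.

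The function $\psi(\theta)=v_0(M\theta)1_G(\theta)$ has $\hat\psi(0)=1$ and $\hat\psi(j)=0$ for $0<|j|<3M$. Let $s=W_M*\operatorname{sign}Q$. Then $\|s\|_\infty\le3$ and $Qs$ has degree less than $3M$, so

$$\|Q\|_1=\int Qs=\int Qs\psi\le\frac3{c_1}\int_G|Q|.$$

The Fourier coefficients of $1_G$ vanish off the multiples of $M$. Therefore

$$\int_G|Q|=\int_GQ+2\int_GQ_-=\sigma(G)\int Q+2\int_GQ_-.$$

Dividing by $\sigma(G)\in[\beta,1]$ proves the lemma with $c_0=c_1/3$. □

**Theorem 4.2.** *Under A1, let $0<b<F_*$. There are $c,C>0$ such that, with high probability,*

$$c\|p\|_1\le\int p+C\,P_np_-\qquad\text{for all }p\in\mathcal T_{N_b}. \tag{12}$$

**Proof.** Fix $b'\in(b,F_*)$. Choose $\beta\in(0,1)$ small, then $s$ large, then $\tau>0$ small, so that

$$\zeta:=(1-e^{-s})(1-\beta)F_*/b'-s\tau>1.$$

Take $c_0$ from Lemma 4.1 and fix an integer $J\ge16\pi/(\beta c_0)$. Put $M=N_{b'}$, $D=M-N_b-1$ and $\ell=(\log n)/M$.

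Divide the circle into $JM$ equal cells, numbered consecutively. The *class* of a cell is its number modulo $J$. A cell is *poor* if it contains fewer than $(\tau/J)\log n$ observations. Let $\mathcal R$ be the union of the cells that are not poor.

Consider any $J'=\lceil(1-\beta)J\rceil$ cells. The number $Z$ of observations in their union is binomial, with mean at least $(1-\beta)(F_*/b')\log n$. The probability that all these cells are poor is at most

$$\mathbb P(Z\le\tau\log n)\le n^{s\tau}\,\mathbb Ee^{-sZ}\le n^{-\zeta}.$$

There are $O(n(\log n)^J)$ sets of $J'$ cells that meet a common arc of length $2\ell$. So, with high probability, every such arc meets fewer than $(1-\beta)J$ poor cells. We work on this event.

For an angle $u$, let $G_u$ be the union of all classes that have no poor cell meeting $[u-\ell,u+\ell]$. This set is invariant under rotation by $2\pi/M$, and

$$\sigma(G_u)\ge\beta,\qquad G_u\cap[u-\ell,u+\ell]\subset\mathcal R.$$

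Apply Lemma 4.1 to $G_u$ and $Q=p\,q_D(\cdot-u)$, and integrate over $u$. We obtain

$$c_0\|p\|_1\le\int p+\frac2\beta\int_{\mathcal R}p_-+\frac{2\pi}{\beta D\ell}\|p\|_1. \tag{13}$$

If the cell $I$ is not poor, averaging over its observations gives

$$\sup_Ip_-\le\frac{Jn}{\tau\log n}P_n(p_-1_I)+\int_I|p'|\,d\theta.$$

Multiply by $\sigma(I)=1/(JM)$, sum over these cells, and use Bernstein's inequality:

$$\int_{\mathcal R}p_-\le C\,P_np_-+\frac{2\pi}J\|p\|_1.$$

Insert this in (13). Since $4\pi/(\beta J)\le c_0/4$ and $D\ell\to\infty$, inequality (12) follows with $c=c_0/2$. □

The next lemma turns (12) into a consistency criterion. Its two hypotheses concern the two terms of the loss $P_ne^{-p}+\int p$ of Jeon and Lin (2006).

**Lemma 4.3.** *Let $0<b<F_*$, and let $p\in\mathcal T_{N_b}$ be a random polynomial such that*

$$P_ne^{-p}\le1+o_P(1),\qquad \int p\le\int\log F+o_P(1).$$

*Then $\|p-\log F\|_1=o_P(1)$.*

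**Proof.** Both $p_-$ and $p_-^2$ are at most $e^{-p}$. In particular, (12) gives $\|p\|_1=O_P(1)$.

Divide the circle into $L=\lceil n/\sqrt{\log n}\rceil$ equal arcs, and put $\xi_n=(\log n)^{-1/8}$. Let $\mathcal D$ be the union of the arcs $I$ for which $P_n(I)<(1-\xi_n)\int_IF$. By Chernoff's inequality, each arc belongs to $\mathcal D$ with probability at most $\exp\{-c(\log n)^{1/4}\}$. Hence the neighbourhood $\mathcal D^+$ of $\mathcal D$ of radius $\ell=(\log n)^2/n$ has measure $o_P(1)$.

Fix $b'\in(b,F_*)$, and put $D=N_{b'}-N_b$ and $\chi=q_D*1_{\mathcal D^+}$. Then

$$0\le\chi\le1,\qquad\int\chi=o_P(1),\qquad 1-\chi\le\frac{\pi}{D\ell}=o(1)\ \text{ on }\mathcal D.$$

The oscillation of $\chi$ on each arc is at most $2\pi D/L=o(1)$. Therefore

$$P_n(1-\chi)\ge(1-\xi_n)\int_{\mathcal D^c}(1-\chi)F-o(1)=1-o_P(1).$$

It follows that $P_n(\chi p_-)\le(P_n\chi\cdot P_ne^{-p})^{1/2}=o_P(1)$. Theorem 4.2, applied to $\chi p\in\mathcal T_{N_{b'}}$, now gives

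$$c\int\chi|p|\le\int\chi p+o_P(1). \tag{14}$$

Let $\bar p$ be equal on each arc to the supremum of $p$ on that arc, and put $h=\bar p-\log F$. Bernstein's inequality gives

$$\|\bar p-p\|_1\le2\pi N_b\|p\|_1/L=o_P(1).$$

Since $\log F$ is bounded and $\int\chi=o_P(1)$, inequality (14) also holds with $h$ in place of $p$. By the definition of $\mathcal D$,

$$\int_{\mathcal D^c}e^{-h}\le(1-\xi_n)^{-1}P_ne^{-p}\le1+o_P(1).$$

The weight $w=(1-\chi)1_{\mathcal D^c}$ satisfies $\int w=1-o_P(1)$ and $\|w+\chi-1\|_\infty=o(1)$. Combining these bounds, we get

$$\int w\,(e^{-h}-1+h)+c\int\chi|h|\le\int h+o_P(1)\le o_P(1).$$

Both terms on the left are nonnegative. For every $\xi>0$, there is $C_\xi$ such that $|x|\le\xi+C_\xi(e^{-x}-1+x)$ for all real $x$. Hence $\|h\|_1=o_P(1)$. □

### 4.2 The degree is above the critical value

The construction below uses a classical extremal polynomial; see Babenko (1984) for the associated extremal problem.

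**Theorem 4.4.** *Under A1, let $b>F_*$. With high probability, there is $p\in\mathcal T_{N_b}$ such that*

$$p(\Theta_i)\ge0\ \text{ for all }i,\qquad\|p\|_1\le2,\qquad\int p\le-n^{-2}.$$

**Proof.** Take $F_*<b_1<b_2<b$. A fixed arc on which $F\le b_1$ contains at least $cn/\log n$ disjoint subarcs of length $2\alpha$, where $\alpha=\pi\log n/(b_2n)$. Each subarc is empty with probability at least $n^{-b_1/b_2+o(1)}$, so the expected number of empty subarcs tends to infinity. These events are pairwise negatively correlated. By Chebyshev's inequality, some subarc is empty with high probability. After a rotation, we take it to be $(-\alpha,\alpha)$.

Let $L=N_b+1$, and let $q$ be the multiple of

$$\frac{1+\cos L\theta}{\{\cos(\pi/L)-\cos\theta\}^2}$$

that has integral one. It is a nonnegative element of $\mathcal T_{L-2}$. The polynomial $\{\cos(\pi/L)-\cos\theta\}q$ has degree less than $L$ and vanishes at the $L$ odd multiples of $\pi/L$. Its integral is therefore zero.

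Take $p=(\cos\alpha-\cos\theta)q$. This polynomial is nonnegative outside the empty arc, and $\|p\|_1\le2$. Finally, $\pi/L\le(b_2/b)\alpha$, so for large $n$,

$$\int p=\cos\alpha-\cos(\pi/L)\le-n^{-2}.\qquad\square$$

**Corollary 1.** *Let $N_n^*$ be the largest $N$ for which there are weights $w_i\ge0$ with $\sum_iw_ip(\Theta_i)=\int p$ for all $p\in\mathcal T_N$. Under A1,*

$$\frac{N_n^*\log n}{n}\longrightarrow2\pi\min f\quad\text{in probability}.$$

**Proof.** For $b<F_*$, inequality (12) shows that every $p\in\mathcal T_{N_b}$ that is nonnegative on the sample has a nonnegative integral. The weights then exist by Farkas' lemma. For $b>F_*$, Theorem 4.4 excludes them. □

## 5 The critical number of corrections

**Lemma 5.1.** *For each $\delta\in(0,\gamma)$, there is $C$ such that, with high probability, for all $m\ge1$,*

$$E_m\ge e^{-(\gamma+\delta)n},\qquad S_m+\frac{\|\phi_m\|_\infty}{n}\le C\big(1+me^{-(\gamma-\delta)n}\big).$$

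**Proof.** Choose $b>F_*$ with $(1-a)b<\gamma+\delta$, and take $p$ from Theorem 4.4. The measure $\mu_m$ is positive and carried by the sample, and $|\hat p(j)|\le2$. Therefore

$$n^{-2}\le\int p\,d(\mu_m-\sigma)\le E_m^{1/2}\Big(\sum_{|j|\le N_b}4/\lambda_j\Big)^{1/2}.$$

The first claim follows from (6).

Now choose $b<F_*$ with $(1-a)b>\gamma-\delta$. Let $p_m$ be the Fourier partial sum of $\phi_m$ of degree $N_b$, and put $t_m=\langle\phi_m\rangle_{N_b}\ge\|\phi_m-p_m\|_\infty$. By Lemma 3.1,

$$P_n(p_m)_-\le P_ne^{-\phi_m}+t_m\le1+t_m.$$

Inequalities (5), (12) and (7) then give

$$S_m+c\|p_m\|_1\le C(1+t_m)\le C\big(1+\eta S_m+\omega\sqrt{mS_m}\big).$$

For large $n$, the right side is at most $S_m/2+C(1+m\omega^2)$. Thus $S_m$ and $\|p_m\|_1$ are at most $C(1+m\omega^2)$, and by (7) so is $t_m$. The second claim follows from $\omega^2\le e^{-(\gamma-\delta)n}$ and $\|p_m\|_\infty\le(2N_b+1)\|p_m\|_1$. □

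**Theorem 5.2.** *Under Assumptions A1–A3, let $\gamma=2\pi(1-a)\min f$ and $0<\varepsilon<\gamma$.*

*(i) Put $\underline m_n=1$ if $\nu\to\infty$. If $\nu$ is fixed, let $\underline m_n\le e^{(\gamma-\varepsilon)n}$ be any sequence of integers tending to infinity. Then*

$$\max_{\underline m_n\le m\le e^{(\gamma-\varepsilon)n}}\ \int_0^{2\pi}\left|\log\frac{\tilde f_m(\theta)}{f(\theta)}\right|d\theta\longrightarrow0\quad\text{in probability}. \tag{15}$$

*(ii) Let $0<\delta<\varepsilon$. With high probability, the following holds simultaneously for all $m\ge e^{(\gamma+\varepsilon)n}$. Outside a set of angles of length at most $\delta$, which may depend on $m$ and on the sample,*

$$me^{-(\gamma+\delta)n}\le\log\tilde f_m(\theta)\le me^{-(\gamma-\delta)n},\qquad \log\tilde f_m^R(\theta)\le-me^{-(\gamma+\delta)n}. \tag{16}$$

**Proof.** (i) Use Lemma 5.1 with $\delta=\varepsilon/2$, and keep $b<F_*$, $p_m$ and $t_m$ from its proof. With high probability, uniformly in $m\le e^{(\gamma-\varepsilon)n}$, we have $S_{m+1}\le C$. By (7), it follows that

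$$t_m=o(1),\qquad P_ne^{-p_m}\le e^{t_m}|\mu_m|\le1+o(1).$$

We apply Lemma 4.3 to $p_m$, with $m$ attaining the maximum in (15). Since $\int p_m=\int\phi_m$ is nonincreasing in $m\ge1$, it remains to prove that

$$\int\phi_{\underline m_n}\le\int\log F+o_P(1). \tag{17}$$

Suppose first that $\nu\to\infty$. By A3, $g(\theta)/g(x)\le e^{C|\theta-x|}$, where $|\cdot|$ is the circular distance. Since $K$ is an approximate identity and $1/F$ is continuous,

$$\int(\phi_1-\log F)\le\int\frac{e^{\phi_1}}F-1\le\iint\frac{K(\theta-x)e^{C|\theta-x|}}{F(\theta)}\,d\sigma(\theta)\,dP_n(x)-1=P_n(1/F)-1+o(1).$$

The law of large numbers gives (17).

Suppose now that $\nu$ is fixed. Since $\sum_{l=1}^{\underline m_n}E_l\le C$, some index $1\le l_0\le\underline m_n$ satisfies

$$l_0E_{l_0}\le C/\log\underline m_n=o(1).$$

Fix $\xi>0$ and a trigonometric polynomial $v$ with $\|v-\log F\|_\infty\le\xi$. From $x\le e^x-1$ and $1-|\mu_{l_0}|\le\sqrt{E_{l_0}}$, we get

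$$\int(\phi_{l_0}-v)\,d\mu_{l_0}\le P_ne^{-v}-|\mu_{l_0}|\le e^\xi-1+o_P(1). \tag{18}$$

By (8), $\phi_{l_0}-v=\sum_{l=1}^{l_0-1}V_l+\psi$, where $\psi=\phi_1-v+\sum_{l=1}^{l_0-1}R_l$. The Cauchy–Schwarz inequality gives

$$\sum_{l=1}^{l_0-1}\left|\int V_l\,d(\mu_{l_0}-\sigma)\right|\le\sum_{l=1}^{l_0-1}\sqrt{E_lE_{l_0}}\le\sqrt{l_0E_{l_0}S_{l_0}}=o(1).$$

Next, $\|\psi\|_\infty+\|\psi'\|_\infty\le C$. This follows from A3 and from Cauchy's estimates, applied to (10) and to the bound on $\log U_0$ in the same strip. For every fixed $L$, we therefore have

$$\left|\int\psi\,d(\mu_{l_0}-\sigma)\right|\le C\sum_{|j|\le L}\sqrt{E_{l_0}/\lambda_j}+\langle\psi\rangle_L\le o(1)+CL^{-1/2}.$$

So $\mu_{l_0}$ may be replaced by $\sigma$ on the left of (18), at a cost of $o_P(1)$. Since $\xi$ is arbitrary and $\int\phi_{\underline m_n}\le\int\phi_{l_0}$, we obtain (17).

(ii) Decreasing $\varepsilon$ and $\delta$ strengthens the statement, so we may suppose that $\varepsilon\le1/2$. We work on the event of Lemma 5.1 for $\delta/2$. All estimates below are uniform in $m\ge e^{(\gamma+\varepsilon)n}$. Put

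$$A=me^{-(\gamma+\delta)n}\ge e^{(\varepsilon-\delta)n}.$$

For large $n$, Lemma 5.1 and (5) give

$$\|\phi_m\|_\infty\le Ae^{2\delta n},\qquad\int\phi_m\le-\tfrac12Ae^{\delta n/2}. \tag{19}$$

The first inequality proves the upper bound on $\log\tilde f_m$ at every angle.

Now take $b=4/(1-a)$ and $N=N_b$, and let $p$ be the Fourier partial sum of $\phi_m$ of degree $N$. For $m_0=\lceil e^{2N}\rceil=e^{o(n)}$, Lemmas 3.1 and 5.1 give $m_0E_{m_0}\le S_{m_0+1}\le C$. Hence $E_l\le e^{-N}/4$ for all $l\ge m_0$, and $S_m^*\le C$. Since $S_m\le m$ and $\gamma+\delta<3/2$, Lemma 3.2 yields

$$\|\phi_m-p\|_\infty\le C+me^{-2n+o(n)}=o(A). \tag{20}$$

From $|\mu_m|\le1$ we get $\phi_m(\Theta_i)\ge-\log n$. Thus $p(\Theta_i)\ge-A$ for every $i$, and in particular $p^*:=\max p\ge-A$. By (19), both $p$ and $p^*-p$ have supremum norm at least $Ae^{\delta n/2}/4$. Inequality (11) gives

$$\sigma\{|p|\le2A\}+\sigma\{p^*-p\le2A\}\le2C_0\big(8e^{-\delta n/2}\big)^{1/(2N)}\longrightarrow0,$$

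because $n/N\to\infty$.

The set $\{p<-2A\}$ consists of at most $N$ arcs and contains no observation. Put $r=\sqrt{\log n}/n$. The points of these arcs that lie within $r$ of an endpoint have total length at most $2Nr=o(1)$. Their other points are at distance at least $r$ from the sample. The set of all angles at such a distance does not depend on $m$, and its expected $\sigma$-measure is at most $e^{-2nr\min f}=o(1)$.

We have shown that $2A<p<p^*-2A$ outside a set of length $o_P(1)$. There, (20) gives $\log\tilde f_m\ge A$.

Finally, Bernstein's inequality shows that $p\ge p^*-1$ on an arc of length $1/(N\|p\|_\infty)$. By (19) and (20), $\log(N\|p\|_\infty)\le\log A+O(n)=o(A)$. Hence

$$\log\int_0^{2\pi}e^{\phi_m}\,d\theta\ge p^*-o(A).$$

Outside the same exceptional set, $\log\tilde f_m^R\le-2A+o(A)\le-A$. □

**Corollary 2.** *Under Assumptions A1–A3, let $m=m_n\to\infty$ with $(\log m)/n\to t\in[0,\infty]$, and fix $H>\max f$. Then, in probability,*

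$$\int_0^{2\pi}\{\min(\tilde f_m,H)-f\}^2\,d\theta\longrightarrow\begin{cases}0,&t<\gamma,\\[4pt] \displaystyle\int_0^{2\pi}(H-f)^2\,d\theta,&t>\gamma.\end{cases}$$

*If $t>\gamma$, then also the ISE of $\tilde f_m$ tends to infinity and $\int_0^{2\pi}|\tilde f_m^R-f|\,d\theta\to2$, in probability.*

**Proof.** By Theorem 5.2, $\tilde f_m$ tends in measure to $f$ when $t<\gamma$. When $t>\gamma$, it tends in measure to infinity, and $\tilde f_m^R$ tends in measure to zero. The claims follow from bounded convergence and the identity $|u-f|=u+f-2\min(u,f)$. □

## 6 Illustration

**Example 1. (Standard circular models):** The bandwidth orders recommended by Ziane et al. (2025) are $n^{2/5}$ for HG and $n^{2/9}$ for JSH. They give $\gamma=3F_*/5$ and $\gamma=7F_*/9$ respectively. Table 1 lists $F_*$ for three models. For von Mises data, $F_*$ is about $0.29$ when $\kappa=1$ and about $0.01$ when $\kappa=3$. A correctly specified start does not change these values.

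Table 1: The constant $F_*=2\pi\min f$.

| Model | $F_*$ |
|---|---|
| Uniform | $1$ |
| von Mises with concentration $\kappa$ | $e^{-\kappa}/I_0(\kappa)$ |
| Wrapped Cauchy with mean resultant length $\rho$ | $(1-\rho)/(1+\rho)$ |

**Example 2. (Additive corrections):** The additive analogue of (2) multiplies the empirical Fourier coefficients by $1-(1-\lambda_j)^m$. Its mean integrated squared error satisfies

$$2\pi\,\mathrm{MISE}\le\sum_j(1-\lambda_j)^{2m}|\hat F(j)|^2+\frac1n\Big(2N_b+1+m\sum_{|j|>N_b}\lambda_j\Big).$$

Suppose that $m\to\infty$ and $\log m=O(n)$. The first term tends to zero by dominated convergence. The second tends to zero by (6), when $b$ is large enough. The additive estimator is therefore still consistent at $m=\lceil e^{tn}\rceil$ for every finite $t>\gamma$. The multiplicative estimator fails earlier because its weights must stay positive.

## 7 Conclusion

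Under Assumptions A1–A3, the correction that produces the classical, JLN, HG and JSH estimators can be repeated $e^{(\gamma+o(1))n}$ times and no more, where $\gamma=2\pi(1-a)\min f$. Past this point, the logarithm of the estimator equals $me^{-(\gamma+o(1))n}$ on most of the circle. The constant is set by the largest gap between the observations and by the decay of the Bessel coefficients.

Below the threshold, we proved consistency of the logarithm in $L^1$ and ISE consistency after truncation. We have not proved ISE consistency of the untruncated or renormalized estimator. That question, the behaviour at $\log m\sim\gamma n$, and densities with zeros are left open.
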